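# Truncating Backpropagation Through Time at the Cube Root of the Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for truncated backpropagation through time (TBPTT) usually bound the bias of the gradient, and so ask for a truncation length $K$ on the order of the memory of the system. We ask instead how accurate a network must be if its truncated gradient vanishes. For linear recurrent networks of width greater than $K$ with white inputs, we determine the worst error of a nondegenerate stationary point up to absolute constants. If the target has memory $M$, the required truncation length is of order $M$ for oscillating modes, $M^{1/2}$ for non-oscillating modes, and $M^{1/3}$ for non-oscillating modes with positive weights. In the last case we find the exact exponential rate in closed form. For power-law memory, $K$ lags of backpropagation are worth $K^3$ lags of the target, up to logarithms. For positive targets at width $K+1$, the learned filter is unique, and it is locally attracting in an explicit parameterization.

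## 1 Introduction

Recurrent neural networks (RNNs) are commonly trained on long sequences by carrying the hidden state forward while backpropagating each loss through only $K$ steps (Williams and Zipser, 1995). The usual advice is to take $K$ larger than the memory of the system.

Aicher, Foti and Fox (2019) made this advice quantitative. When backpropagated gradients decay like $\beta^k$ in expectation, they bound the bias of TBPTT by a multiple of $\beta^K$. They then adapt $K$ to keep the relative bias below one. Their bound is small once $K$ exceeds the memory $1/(1-\beta)$.

A large bias need not produce a poor network, however, because the carried state holds information about lags that the backward pass never reaches. We therefore ask: *when the truncated gradient vanishes, how much of the target beyond lag $K$ has been learned?*

We answer this question for linear RNNs. Suppose the target is a positive mixture of modes $v^m$ with $0\le v\le\beta$. Then every nondegenerate stationary point of TBPTT has relative error at most
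$$24\exp\!\big(-2\sqrt3\,(K+1)(1-\beta)^{1/3}\big),$$
and neither the exponent $1/3$ nor the constant $2\sqrt3$ can be improved. For example, with a memory of one million steps, $K=291$ guarantees error $10^{-3}$.

We also show that (i) the cube root becomes a square root when the weights may change sign, (ii) the rate $\beta^K$ is correct when the modes may oscillate, and (iii) the cubic gain persists when the target has no geometric decay.

Section 2 describes the model and earlier guarantees. Section 3 states the results, and Section 4 converts them into truncation lengths. All proofs are in the Supplement.

## 2 Background

Let $(x_t)_{t\in\mathbb Z}$ be uncorrelated scalar inputs with mean zero and variance one. A linear RNN of width $n$ with real parameters $\theta=(W,U,C)$ computes
$$h_t=Wh_{t-1}+Ux_t,\qquad \hat y_t=Ch_t .$$
Throughout, $W$ has spectral radius below one and $h_t\in\mathbb R^n$ is the stationary state. The network has impulse response $G_m=CW^mU$ and transfer function $G(z)=\sum_{m\ge0}G_mz^m$.

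The scalar targets are $y_t=\sum_{m\ge0}G^*_mx_{t-m}+\varepsilon_t$. The noise $\varepsilon_t$ has constant finite variance and is uncorrelated with the inputs. We write the target as a mixture of modes,
$$G^*_m=\int v^m\,d\mu(v),\qquad G^*(z)=\int\frac{d\mu(v)}{1-vz},\qquad \|\mu\|:=\int\frac{d|\mu|(v)}{1-|v|}<\infty ,$$
where $\mu$ is a conjugation-symmetric complex measure on the open unit disc. For $\beta\in(0,1)$ we consider three nested classes.

**Oscillating modes:** $\mu$ is supported in $\{|v|\le\beta\}$. This class includes pure delays, the linear analogue of the copy task.

**Signed modes:** $\mu$ is a real measure on $[0,\beta]$.

**Positive modes:** $\mu$ is a positive measure on $[0,\beta]$. Examples are averages of exponential moving averages and the tempered power laws $G^*_m=\beta^m(m+1)^{-q}$ with $q>0$. Here $\|\mu\|=G^*(1)$ is the gain of the target.

We measure accuracy by the largest error over all frequencies,
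$$\operatorname{err}(\theta)=\max_{|z|=1}|G(z)-G^*(z)| .$$

### 2.1 Training with Truncated Gradients

Let $\mathcal L_s=\frac12(\hat y_s-y_s)^2$. The expected excess loss is $\frac12\sum_m(G_m-G_m^*)^2\le\frac12\operatorname{err}(\theta)^2$. Given lag weights $\alpha_0,\dots,\alpha_K>0$, the expected truncated gradient is
$$g_K(\theta)=\mathbb E\Big[\frac{\partial\mathcal L_s}{\partial\theta}+\sum_{k=0}^K\alpha_k\frac{\partial\mathcal L_s}{\partial h_{s-k}}\frac{\partial h_{s-k}}{\partial\theta}\Big],\tag{1}$$
where the derivatives in $\theta$ are the direct, one-step ones.

Unit weights give the estimator analyzed by Aicher et al. The scheme $\mathrm{BPTT}(K_1,K_2)$, which backpropagates $K_2$ losses together over $K_1$ steps, has $K=K_1$ and $\alpha_k=\min\{1,(K_1+1-k)/K_2\}$. Our results hold for all choices of weights. We write $L=K+1$.

### 2.2 Bounds Through the Bias

Miller and Hardt (2019) compare contractive RNNs with their truncations. Schiller et al. (2026) bound the regret of training on segments with a reset state. Schiller and Müller (2026) bound the gradient error from both ends of the window. Under a Polyak–Łojasiewicz condition, they also bound the optimality gap at a zero of the truncated gradient. These results cover nonlinear networks, but like that of Aicher et al., they become effective when the window is comparable to the memory.

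Other work removes the bias, either by randomizing the truncation (Tallec and Ollivier, 2017) or by letting it grow (Massé and Ollivier, 2020). Hardt, Ma and Recht (2018) study untruncated gradients for linear systems.

We seek guarantees for $K\ll1/(1-\beta)$, where the bias is not small.

## 3 Theory

We first describe the zeros of $g_K$ and identify the worst one. We then bound its error, with and without geometric decay, and finally show that it can attract the training dynamics.

### 3.1 Stationary Points of TBPTT

Even the exact gradient vanishes at $U=0$, $C=0$, so some nondegeneracy is needed. The gradient backpropagated to lag $k$ is a multiple of $CW^k$, and we ask that each lag contribute a new direction.

**Assumption 1.** The vectors $C,CW,\dots,CW^K$ are linearly independent.

This requires $n\ge L$, which we assume from now on. It then holds for almost every $\theta$. We call $\theta$ a *solution* if it satisfies Assumption 1 and $g_K(\theta)=0$.

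Let $Q$ be the monic polynomial of least degree $r$ with $Q(W)U=0$, and put
$$A(z)=z^rQ(1/z),\qquad B=Q/A .$$
Then $B$ is a finite Blaschke product, so $|B|\le1$ in the unit disc and $|B|=1$ on the circle.

**Lemma 1.** *Under Assumption 1, $g_K(\theta)=0$ if and only if*
$$G^*-G=BR,\quad\text{where } R(z)=\int\frac{B(v)}{1-vz}\,d\mu(v),$$
*and*
$$\int B(v)v^m\,d\mu(v)=0\quad\text{for }m=0,\dots,K.\tag{2}$$

In particular, a solution has $\operatorname{err}(\theta)=\max_{|z|=1}|R(z)|$. If $\mu$ is carried by at most $L$ points, then (2) forces $B$ to vanish at its atoms. Every solution is then exact, however long the memory.

Call a positive measure on $[0,1)$ *rich* if it is not carried by $L$ points. For such targets, one solution is the worst across all widths.

**Theorem 1 (Worst Solution).** *Let $\mu$ be rich. For every $n\ge L$ there is a solution $\theta^\circ$ with transfer function*
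$$G^\circ(z)=\sum_{i=1}^L\frac{\lambda_i}{1-w_iz},\qquad\lambda_i>0,\quad0<w_1<\dots<w_L<1 .$$
*No solution of any width has larger error or larger loss. If $n=L$, every solution has transfer function $G^\circ$.*

### 3.2 Error Bounds

Let $\mathcal E_{\rm osc}$, $\mathcal E_{\rm sgn}$ and $\mathcal E_{\rm pos}$ be the suprema of $\operatorname{err}(\theta)$ over all targets with $\|\mu\|\le1$ in the three classes, and over all of their solutions. Let $T_L$ be the Chebyshev polynomial of degree $L$.

**Theorem 2 (Error at a Solution).** *For all $\beta\in(0,1)$ and $n\ge L\ge1$,*
$$\frac{\beta^L}{1+\beta}\le\mathcal E_{\rm osc}\le\beta^L,\qquad\mathcal E_{\rm sgn}=\frac1{T_L(2/\beta-1)},\qquad\frac25\,e^{-Lc(\beta)}\le\mathcal E_{\rm pos}\le24\,e^{-Lc(\beta)} .$$
*Here $c(\beta)$ is the unique $c>0$ for which $\chi=\cosh(c/2)$ satisfies*
$$\Big(\frac{1-\beta}{1+\beta}\Big)^2=\frac{\chi+1}{\chi}\Big(\frac{\chi-1}{\chi+2}\Big)^3.\tag{3}$$
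*Moreover, $c(\beta)\ge2\sqrt3\,(1-\beta)^{1/3}$, and the ratio of the two sides tends to one as $\beta\to1$.*

As $\beta\to1$, the three exponential rates per lag are asymptotically
$$1-\beta,\qquad2(1-\beta)^{1/2},\qquad2\sqrt3\,(1-\beta)^{1/3}.$$

The first two follow quickly from Lemma 1. Their lower bounds come from targets that vanish on lags $0,\dots,K$, for which a network with $U=0$ is a solution.

The third is our main result. It reflects the interaction of two conditions. The truncated gradient in $U$ matches the first $L$ values of the impulse response. The gradient in $C$, which uses the carried state, makes the readout optimal over all lags. Meeting both conditions pushes the poles of the network toward the slow modes of the target.

### 3.3 Targets Without Geometric Decay

Modes slower than $\beta$ can be added at no more than their own cost.

**Theorem 3 (Long Memory).** *Let $\mu$ be positive on $[0,1)$. For every $\beta\in(0,1)$, every solution satisfies*
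$$\operatorname{err}(\theta)\le24\,e^{-Lc(\beta)}\int_{[0,\beta]}\frac{d\mu(v)}{1-v}+\int_{(\beta,1)}\frac{d\mu(v)}{1-v}.\tag{4}$$
*Suppose further that $\mu$ has a density lying between two positive multiples of $(1-v)^{q-1}$, where $q>1$. Then there are $C_1,C_2>0$, depending only on $\mu$, such that for all large $K$,*
$$C_1K^{-3(q-1)}\le\operatorname{err}(\theta^\circ)\le C_2(K/\log K)^{-3(q-1)}.\tag{5}$$

In the second part, $G^*_m$ is of order $m^{-q}$. Cutting off the true response at lag $M$ therefore gives error of order $M^{-(q-1)}$. Up to logarithms, the worst solution is as accurate as a cutoff at $M=K^3$.

### 3.4 Convergence to the Solution

The field $g_K$ need not be a gradient, so the stability of its zeros requires an argument. Take $n=L$ and fix $C=e_1^\top$. Let $W$ be the companion matrix of $\prod_i(v-w_i)$, with ones on the superdiagonal and the negated coefficients in the last row. The trained parameters are $w$ and $U$.

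**Theorem 4 (Local Convergence).** *Let $\mu$ be rich. In these parameters, the flow $\frac{d}{dt}(w,U)=-g_K(w,U)$ has a locally exponentially stable equilibrium with transfer function $G^\circ$.*

**What if $W$ is structured?** If $W$ is invertible, the proof of Lemma 1 needs only the components of $g_K$ in $U$ and $C$. All our upper bounds therefore also hold, under Assumption 1, when $W$ is invertible and constrained, for example to be diagonal.

## 4 Choosing the Truncation Length

For positive modes, Theorem 2 guarantees relative error $\epsilon$ at every solution as soon as
$$n\ \ge\ K+1\ \ge\ \frac{\log(24/\epsilon)}{2\sqrt3\,(1-\beta)^{1/3}} .$$
Table 1 evaluates the three upper bounds.

| Memory $1/(1-\beta)$ | Oscillating | Signed | Positive |
|---|---:|---:|---:|
| $10^2$ | 688 | 38 | 14 |
| $10^4$ | 69,075 | 381 | 63 |
| $10^6$ | about $6.9\times10^6$ | 3,801 | 292 |

*Table 1: Values of $K+1$ that guarantee $\operatorname{err}(\theta)\le10^{-3}\|\mu\|$ at every solution. These are evaluations of Theorem 2, not training runs.*

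The relative bias does not detect this accuracy. At the diagonal realization of $G^\circ$, the exact gradient in $W_{ii}$ is $-\lambda_iB'(w_i)R(w_i)$, which is nonzero by (A.3) below. Since $g_K(\theta^\circ)=0$, the relative bias there is exactly one. A rule that keeps the relative bias below one rejects this truncation length, however small the error.

## 5 Discussion

The memory of a target does not by itself determine how far one must backpropagate. For linear RNNs, the truncation length that makes every solution accurate is of the order of the memory, its square root, or its cube root, depending on the modes of the target.

Our results concern scalar white inputs, widths above $K$, and exact zeros of the expected truncated gradient. We prove convergence only locally and in one parameterization. We give no bound on training time or sample size, and these may be large because the equations (2) can be badly conditioned. Global convergence, nonlinear networks and the logarithm in (5) remain open.

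---

# Supplementary Material

## A Proofs for Section 3

Let $\mathcal P_j$ be the space of polynomials of degree less than $j$. Let $H^2$ be the space of power series with square-summable coefficients, with the coefficientwise inner product. For $f$ with real coefficients and analytic near the closed disc, $\langle G^*,f\rangle=\int f\,d\mu$.

We use two standard facts (Garcia et al., 2016):

- The orthogonal complement of $z^jBH^2$ is $\mathcal P_{r+j}/A$.
- The orthogonal projection of $1/(1-vz)$ onto $BH^2$ is $B(z)B(v)/(1-vz)$, since $B$ has real coefficients.

### A.1 Proof of Lemma 1

Put $X(z)=\sum_mz^mW^mU$ and $\Omega(z)=\sum_{k\le K}\alpha_kz^kCW^k$. Since the inputs are white, the component of (1) in a direction $(\dot W,\dot U,\dot C)$ is $\langle G-G^*,\psi\rangle$, where
$$\psi=\dot CX+\Omega\,(z\dot WX+\dot U).\tag{A.1}$$

The entries of $X$ span the series whose coefficients obey the recurrence with characteristic polynomial $Q$. This space is $\mathcal P_r/A$. Hence the entries of $zX$, together with the constants, span $\mathcal P_{r+1}/A$. By Assumption 1, the entries of $\Omega$ span $\mathcal P_L$. The functions $\psi$ therefore span $\mathcal P_{r+L}/A$.

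If $W$ is invertible, then $\deg A=r$. In that case the directions with $\dot W=0$ already span $\mathcal P_r/A+\mathcal P_L=\mathcal P_{r+L}/A$.

Thus $g_K=0$ if and only if $G^*-G\in z^LBH^2$. Now $G\in\mathcal P_r/A$ is orthogonal to $BH^2$. So the condition says that $G^*-G$ equals the projection $BR$ of $G^*$ onto $BH^2$, and that $z^L$ divides $R$. The coefficients of $R$ are $R_m=\int Bv^m\,d\mu$, which gives (2). ∎

We record a consequence of (2). If $\deg P\le L$, then $(P(1/z)-P(v))/(1-vz)$ is a polynomial in $v$ of degree less than $L$. Hence
$$P(1/z)\,R(z)=\int\frac{B(v)P(v)}{1-vz}\,d\mu(v),\qquad0<|z|\le1.\tag{A.2}$$

### A.2 Proof of Theorem 1

We start with a zero-counting lemma.

**Lemma 2.** *Let $\mu$ be rich. Let $f$ be real analytic near $[0,1]$, with at most $L$ zeros in $[0,1)$, and suppose $\int fp\,d\mu=0$ for all $p\in\mathcal P_L$. Then $f$ changes sign at $L$ points of $(0,1)$, and $\int fv^m\,d\mu\neq0$ for every $m\ge L$.*

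*Proof.* Let $v_1,\dots,v_j$ be the sign changes of $f$ in $(0,1)$, and put $p=\prod_i(v-v_i)$. On $[0,1)$ the product $fp$ has constant sign and at most $L$ zeros. So $\int fp\,d\mu\ne0$, which forces $j=L$.

For $m\ge L$, subtract from $v^m$ its interpolant in $\mathcal P_L$ at $v_1,\dots,v_L$. The difference is $p(v)h(v)$, where $h$ is the complete homogeneous symmetric polynomial of degree $m-L$ in $v,v_1,\dots,v_L$. Since $h>0$ for $v\ge0$, we get $\int fv^m\,d\mu=\int fph\,d\mu\ne0$. ∎

**Existence.** Suppose first that $\mu$ is supported in $[0,b]$ with $b<1$. Map each point $0\le w_1\le\dots\le w_L\le b$ to the ordered zeros of the degree-$L$ orthogonal polynomial of $d\mu(v)/\prod_i(1-w_iv)$. These zeros lie in $[0,b]$ and depend continuously on $w$. By Brouwer's theorem there is a fixed point. At that point,
$$B^\circ(v)=\prod_{i=1}^L\frac{v-w_i}{1-w_iv}$$
satisfies (2).

For general $\mu$, apply this to the restrictions of $\mu$ to $[0,b]$. Let $b\uparrow1$ along a sequence for which $w$ converges. A factor with $w_i\to1$ tends to $-1$ on $[0,1)$, and dominated convergence gives (2) for the limiting product. In both cases, Lemma 2 shows that the $w_i$ are distinct and lie in $(0,1)$.

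Write $B^\circ=Q/A$. By (2), $Q$ is the degree-$L$ orthogonal polynomial of $d\mu/A$. The Gaussian quadrature rule at its zeros has positive weights and is exact on $\mathcal P_{2L}$ (Szegő, 1975, §3.4). Multiplying the weights by $A(w_i)$ gives a measure $\nu=\sum_i\lambda_i\delta_{w_i}$ with $\lambda_i>0$ and
$$\int f\,d\nu=\int f\,d\mu\quad\text{for all }f\in\mathcal P_{2L}/A.\tag{$*$}$$

Take $W=\operatorname{diag}(w)$, $U=(1,\dots,1)^\top$ and $C=(\lambda_1,\dots,\lambda_L)$, padded with zeros to width $n$. Assumption 1 holds by the Vandermonde determinant. By $(*)$, $G^*-G^\circ$ is orthogonal to $\mathcal P_{2L}/A$, so this network is a solution.

Choosing $P=Q$ in (A.2) gives
$$R^\circ(z)=\frac{z^L}{A(z)}J(z),\qquad J(z):=\int\frac{Q(v)^2}{A(v)}\,\frac{d\mu(v)}{1-zv}.\tag{A.3}$$
All coefficients $R^\circ_m$ are therefore nonnegative. Since $B^\circ(1)=1$,
$$\operatorname{err}(\theta^\circ)=R^\circ(1)=J(1)/A(1)=G^*(1)-G^\circ(1).\tag{A.4}$$

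**Comparison.** Let $B$ and $R$ belong to any other solution. We claim that $|R_m|\le R^\circ_m$ for all $m$.

Suppose this fails for some $m$, necessarily with $m\ge L$. Put $t=R^\circ_m/R_m\in(-1,1)$ and $f=B^\circ-tB$. By Rouché's theorem, $f$ has exactly $L$ zeros in the disc. Its moments of orders $0,\dots,L-1$ and $m$ all vanish, contradicting Lemma 2.

The claim gives $\operatorname{err}(\theta)\le\sum_m|R_m|\le R^\circ(1)$. It also compares the losses, since the excess loss equals $\frac12\sum_mR_m^2$.

**Uniqueness.** If $n=L$, then $B$ has degree at most $L$. By Lemma 2 it has $L$ simple zeros in $(0,1)$. So (A.3) and the comparison apply with the two solutions exchanged, and $R=R^\circ$.

All moments of $B^\circ-B$ now vanish. If this function were not identically zero, Hurwitz's theorem applied to $B^\circ-tB$ as $t\uparrow1$ would give it at most $L$ zeros in the disc. This contradicts Lemma 2. Hence $B=B^\circ$ and $G=G^\circ$. ∎

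### A.3 Proof of Theorem 2

If $G^*_0=\dots=G^*_K=0$, then Lemma 1 with $B=1$ shows that any network satisfying Assumption 1 with $U=0$ is a solution. Its error is at least $|G^*(1)|$. We use this for the first two lower bounds.

**Oscillating modes.** Taking $P=v^L$ in (A.2) gives $|R(z)|\le\beta^L\|\mu\|$ on the circle.

Conversely, let $\mu$ be the image under $v=\beta\xi$ of the measure with density
$$(1-\beta)(1-\beta^2)\,\bar\xi^{\,L}(1-\beta\bar\xi)^{-2}$$
against the uniform law on $|\xi|=1$. Then $\|\mu\|=1$ and $G^*_m=0$ for $m<L$. Also $G^*_{L+j}=(1-\beta)(1-\beta^2)(j+1)\beta^{L+2j}$, so $G^*(1)=\beta^L/(1+\beta)$.

**Signed modes.** Let $P(v)=T_L(2v/\beta-1)$. We have $|P|\le1$ on $[0,\beta]$. Since the zeros of $P$ lie in that interval, $|P(1/z)|\ge P(1)$ on the circle. So (A.2) gives $|R|\le\|\mu\|/P(1)$ there.

Conversely, let $v_0<\dots<v_L$ be the points of $[0,\beta]$ where $|P|=1$, with Lagrange basis $\ell_j$. Put
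$$\mu=P(1)^{-1}\sum_j(1-v_j)\ell_j(1)\,\delta_{v_j}.$$
The sign of $\ell_j(1)$ is $P(v_j)$, so $\|\mu\|=1$. Interpolating $(1-v)v^m$ and evaluating at $1$ gives $G_m^*=0$ for $m<L$. Interpolating the constant function gives $G^*(1)=1/P(1)$.

**Positive modes.** We may assume that $\mu$ is rich. By Theorem 1, it suffices to estimate (A.4). The zeros $w_i$ of $Q$ lie in $[0,\beta]$ but are otherwise unknown. We bound $J(z)$ at each $z$, and then average over $z$ so that the $w_i$ cancel.

For later use, the next definitions also allow $\beta=1$. Let $\mu_\beta$ be the arcsine law on $[0,\beta]$. It is the image of the uniform law on the circle under
$$v(\xi)=\tfrac\beta4(2+\xi+1/\xi).$$
For $z\in[0,1]$ with $\beta z<1$, define
$$\sigma_z=\sqrt{1-\beta z},\quad\xi_z=\frac{1-\sigma_z}{1+\sigma_z},\quad\gamma(z)=\log\frac{(1+\sigma_z)^2}{\beta},\quad d\omega_z=\frac{\sigma_z}{1-zv}\,d\mu_\beta .$$
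Direct calculation gives $\xi_z=ze^{-\gamma(z)}$, $\frac\beta4(1+\xi_z)^2=e^{-\gamma(z)}$, and
$$1-zv(\xi)=\frac{(1-\xi_z\xi)(1-\xi_z/\xi)}{(1+\xi_z)^2},\qquad v(\zeta)-v(\xi)=\frac{\beta}{4\zeta}(1-\zeta\xi)(1-\zeta/\xi).\tag{A.5}$$

By the first identity, $\omega_z$ is the image of the Poisson measure at $\xi_z$. In particular, it is a probability measure. Applying the Poisson formula to the logarithms of the factors in (A.5) yields
$$\int\log|v-w|\,d\omega_z(v)=\log(1-zw)-\gamma(z),\qquad w\in[0,\beta],\tag{A.6}$$
$$\int\log(1-wv)\,d\omega_z(v)=2\log\frac{1-\xi_w\xi_z}{1+\xi_w}=2\log\frac{\sigma_w+\sigma_z}{1+\sigma_z},\qquad w\in[0,1).\tag{A.7}$$
Put $\Phi(z)=\int\log(Q^2/A)\,d\omega_z$.

**Lemma 3.** *Let $\beta<1$ and $z\in(0,1]$. Then $J(z)\le4\|\mu\|e^{\Phi(z)}$. If $\mu=\mu_\beta$, then also $J(z)\ge e^{\Phi(z)}/\sigma_z$.*

*Proof.* For $\mu=\mu_\beta$ we have $J(z)=\sigma_z^{-1}\int(Q^2/A)\,d\omega_z$, so the second claim is Jensen's inequality.

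For the first, let $a(\xi)=\prod_i(1-\xi_{w_i}\xi)/(1+\xi_{w_i})$. By (A.5), $A(v(\xi))=|a(\xi)|^2$ on the circle, and $v(\xi_z)=1/z$. By (A.6) and (A.7),
$$e^{\Phi(z)}=Q(1/z)^2\,\xi_z^{2L}/a(\xi_z)^2 .$$
Define a polynomial $\Pi$ of degree at most $2L$ by
$$\Pi(v(\xi))=\xi^{-2L}a(\xi)^2+\xi^{2L}a(1/\xi)^2 .$$
Then $|\Pi|\le2A$ on $[0,\beta]$, and $\Pi(1/z)\ge\xi_z^{-2L}a(\xi_z)^2>0$. Hence $t:=Q(1/z)^2/\Pi(1/z)$ satisfies $0<t\le e^{\Phi(z)}$.

The polynomial $Q^2-t\Pi$ vanishes at $1/z$, so $(Q^2-t\Pi)/(A(v)(1-zv))$ belongs to $\mathcal P_{2L}/A$. Apply $(*)$, and recall that $Q=0$ on the support of $\nu$. This gives
$$J(z)=t\int\frac{\Pi(v)}{A(v)}\,\frac{d(\mu-\nu)(v)}{1-zv}\le2t\,\big(G^*(1)+G^\circ(1)\big).$$
Finally, $G^\circ(1)\le G^*(1)=\|\mu\|$ by (A.4). ∎

To average over $z$, fix a starting point $z_0\in(0,1]$ with $\beta z_0<1$ and run the Markov chain $z_{j+1}\sim\omega_{z_j}$. Define
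$$\rho=\sum_{j\ge0}2^{-j-1}\operatorname{Law}(z_j),\qquad\eta=\int\omega_z\,d\rho(z)=2\rho-\delta_{z_0},\qquad c=2\int\gamma\,d\rho>0 .$$
Summing (A.6) over the zeros of $Q$ gives the cancellation we need:
$$\int\Phi\,d\rho=2\int\log A\,d\rho-Lc-\int\log A\,d\eta=\log A(z_0)-Lc.\tag{A.8}$$

Now take $\beta<1$ and $z_0=1$. We have $\sigma_\beta\le\sqrt2\,\sigma_z$ for all $z\in[0,1]$. So (A.7) with $w=\beta$ shows that each step of the chain increases $\mathbb E\log\sigma_{z_j}$ by at most $\log(1+\sqrt2)$. Since $\sum_jj2^{-j-1}=1$,
$$\Gamma:=\int\log(\sigma_z/\sigma_1)\,d\rho\le\log(1+\sqrt2).$$

The definition of $J$ gives $J(z)\le J(1)\le(\sigma_z/\sigma_1)^2J(z)$. Take logarithms, apply Lemma 3, and integrate against $\rho$ using (A.8). For every rich $\mu$ on $[0,\beta]$ we obtain
$$J(1)/A(1)\le4e^{2\Gamma}\|\mu\|e^{-Lc}\le24\,\|\mu\|e^{-Lc}.$$
For $\mu=\mu_\beta$, which has $\|\mu_\beta\|=1/\sigma_1$, we obtain
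$$J(1)/A(1)\ge e^{-\Gamma}\|\mu_\beta\|e^{-Lc}\ge\tfrac25\,\|\mu_\beta\|e^{-Lc}.$$
The error scales linearly with $\mu$, so these are the claimed bounds. It remains to identify $c$.

**Lemma 4.** *For $\beta<1$ and $z_0=1$, the constant $c$ satisfies (3).*

*Proof.* For $w>\beta$, let $F(w)=\exp\int\log(w-v)\,d\eta(v)$. Write $w=v(\zeta)$ with $|\zeta|<1$. By (A.5) and the Poisson formula,
$$F(w)=\frac{\beta}{4\zeta}\exp\Big(2\int\log(1-\xi_z\zeta)\,d\rho(z)\Big).$$
Since $0\le\xi_z\le\xi_1<1$, this formula extends $F$ to a zero-free analytic function off $[0,\beta]$. It has continuous nonzero boundary values $F_\pm$ on the two sides of the cut. Also $F(0)<0<F(\beta)$, and $F(w)\sim w$ at infinity.

For $w\in(0,\beta]$, (A.5) and $2\rho=\delta_1+\eta$ give
$$F_+(w)F_-(w)=\exp\Big(2\int[\log(1-zw)-\gamma(z)]\,d\rho(z)\Big)=e^{-c}(1-w)\,wF(1/w).$$
Define
$$f_1(w)=\frac{e^cF(w)}{w-1},\qquad f_2(w)=\frac{f_1(1/w)}{f_1(w)},\qquad f_3(w)=\frac1{f_1(1/w)} .$$
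The preceding identity reads $f_{1+}(w)f_{1-}(w)=f_1(1/w)$. Thus $f_1$ and $f_2$ exchange boundary values across $[0,\beta]$, where $f_3$ is analytic. The substitution $w\mapsto1/w$ turns $(f_1,f_2,f_3)$ into $(1/f_3,1/f_2,1/f_1)$. So $f_2$ and $f_3$ exchange boundary values across $[1/\beta,\infty]$, where $f_1$ is analytic. At $w=1$, the function $f_1$ has a simple pole and the other two are regular.

For fixed $t$, the product $\prod_j(t-f_j(w))$ is therefore continuous across both cuts. By Morera's theorem, it is analytic on the Riemann sphere except for at most a simple pole at $w=1$.

Put $\tau=e^{-c/2}$. We have $f_1(0)>0$ and $f_1(0)^2=f_1(\infty)=e^c$. Hence the values of the product at $w=0$ and $w=\infty$ are
$$N(t)=(t-\tau^{-1})^2(t-\tau^2),\qquad D(t)=(t-\tau)^2(t-\tau^{-2}).$$
These two values determine it:
$$\prod_{j=1}^3(t-f_j(w))=\frac{wD(t)-N(t)}{w-1}.$$

At $w=\beta$ we have $f_1=f_2<0$. So $\beta D-N$ has a negative multiple root $t$, at which $\beta=N/D$ and $N'/N=D'/D$. Put $Y=t+1/t$ and $\chi=(\tau+\tau^{-1})/2>1$. The equation $N'/N=D'/D$ simplifies to $Y-4\chi^2+2=\chi(Y-2\chi)$, so $Y=-2(\chi+1)$. Expanding $N$ and $D$ now gives
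$$D-N=-4(\chi-1)\sqrt{\chi^2-1}\;t(t+1),$$
$$D+N=t(t-1)(2Y+4-4\chi-4\chi^2)=-4\chi(\chi+2)\,t(t-1).$$
Also $(t+1)^2/(t-1)^2=(Y+2)/(Y-2)=\chi/(\chi+2)$. Squaring $(1-\beta)/(1+\beta)=(D-N)/(D+N)$ gives (3). ∎

The right side of (3) has logarithmic derivative $9/(\chi^2+\chi-2)-1/(\chi^2+\chi)>0$. It therefore increases from $0$ to $1$ on $\chi>1$, so (3) determines $c$, and $c\to0$ as $\beta\to1$.

Comparing power series shows that $\cosh u-1\le\frac{u^2}6(\cosh u+2)$. With $u=c/2$, equation (3) gives
$$(1-\beta)^2/4\le2\,(c^2/24)^3,$$
that is, $c\ge2\sqrt3(1-\beta)^{1/3}$. Each estimate used here is asymptotically an equality as $\beta\to1$. This completes the proof of Theorem 2. ∎

### A.4 Proof of Theorem 3

**Proof of (4).** We may assume that $\mu$ is rich and $\theta=\theta^\circ$. Let $\phi=24e^{-Lc(\beta)}$ on $[0,\beta]$ and $\phi=1$ on $(\beta,1)$. By (A.4), we must show that
$$\int\frac{B^\circ(v)-\phi(v)}{1-v}\,d\mu(v)\le0.\tag{A.9}$$

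Hold $B^\circ$ fixed, so that (2) and (A.9) are linear in $\mu$. Richter's (1957) theorem says that the integrals of finitely many integrable functions against a positive measure are reproduced by a positive measure with finitely many atoms. So we may take $\mu$ to have finitely many atoms in $[0,1)$.

The nonnegative weights on these atoms that satisfy the $L$ equations (2) form a pointed polyhedral cone. Its extreme rays have at most $L+1$ nonzero entries. It suffices to prove (A.9) on these rays, and there are three cases.

- If there are at most $L$ atoms, then $B^\circ$ vanishes on them and (A.9) holds.
- If there are $L+1$ atoms, all in $[0,\beta]$, then the measure is rich and satisfies (2) with $B^\circ$. So (A.9) is the upper bound proved in Section A.3.
- If the atoms are $v_0<\dots<v_L$ with $v_L>\beta$, take $P=\prod_{j<L}(v-v_j)$ in (A.2). Since $0<P(v_L)\le P(1)$, we get $\int B^\circ(v)(1-v)^{-1}d\mu\le\mu(\{v_L\})/(1-v_L)$. This implies (A.9).

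**Upper bound in (5).** Choose $1-\beta=(q\log L/L)^3$ in (4). The first term is $O(L^{-3q})$ and the second is $O((1-\beta)^{q-1})$.

**Lower bound in (5).** Use the definitions of Section A.3 with $\beta=1$, and start the chain at $z_0=b:=1-L^{-3}$. Call the resulting constant $c_0$. Here $0\le\gamma\le\log4$.

The density $f=d\mu/d\mu_1$ is at least a positive multiple of $v^{1/2}(1-v)^{q-1/2}$. Apply Jensen's inequality to $J(z)=\sigma_z^{-1}\int(Q^2/A)f\,d\omega_z$, and use (A.6) with $w=0$ and $w=1$. For $z\in(0,1)$ this gives
$$\log J(1)\ge\log J(z)\ge\Phi(z)+(q-1)\log(1-z)-O(1),$$
where the constant depends only on $\mu$.

Again by (A.6), $\mathbb E\log(1-z_j)\ge\log(1-b)-j\log4$. Integrate against $\rho$, and use (A.8) and $A(b)\ge A(1)$. We obtain
$$\log\operatorname{err}(\theta^\circ)\ge-Lc_0-3(q-1)\log L-O(1).$$
Since $Lc(b)\to2\sqrt3$ by Theorem 2, it suffices to show that $c_0\le c(b)$.

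Let $z'_j$ be the chain that defines $c(b)$, which has $\beta=b$ and starts at $1$. Put $u_j=bz_j'$, so that $u_0=z_0$. Given $u_j$, the next value $u_{j+1}$ is $b^2$ times a sample from the $\beta=1$ measure $\omega_{u_j}$. The measures $\omega_u$ have monotone likelihood ratios and so increase stochastically in $u$. We can therefore couple the chains so that $u_j\le z_j$ for all $j$. Then
$$2\log\big(1+\sqrt{1-z_j}\big)\le\log\frac{\big(1+\sqrt{1-bz_j'}\big)^2}{b}.$$
Taking expectations and summing with weights $2^{-j}$ gives $c_0\le c(b)$. ∎

### A.5 Proof of Theorem 4

Here $CW^k=e_{k+1}^\top$ for $k\le K$. By (A.1),
$$\tfrac{d}{dt}U_{k+1}=-\alpha_k(U_{k+1}-G^*_k).$$
The Jacobian of the flow is therefore block triangular, with a stable $U$ block. It remains to study the $w$ block at $U=(G^*_0,\dots,G^*_K)^\top$, near the poles $w^\circ$ of $G^\circ$.

For such $w$, write $Q=\prod_i(v-w_i)$, $Q_i=Q/(v-w_i)$ and $A=\prod_i(1-w_iv)$. The impulse response is $G_m=\int v^m\,d\nu_w$, where $\nu_w$ is the signed measure on $\{w_1,\dots,w_L\}$ that agrees with $\mu$ on $\mathcal P_L$. At $w^\circ$ it equals $\nu$. Put $d_i=\int Q_i\,d\nu_w$, which at $w^\circ$ equals $\lambda_iQ_i(w_i)\ne0$.

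Since $\partial W/\partial w_i=e_LCQ_i(W)$, the function (A.1) for the direction $w_i$ is $\alpha_Kd_iz^L/(1-w_iz)$. Also $(v^L-Q(v)/A(w_i))/(1-w_iv)$ lies in $\mathcal P_L$. Hence
$$\frac{dw_i}{dt}=\alpha_Kd_i\int\frac{v^L\,d(\mu-\nu_w)}{1-w_iv}=\frac{\alpha_Kd_i}{A(w_i)}\Psi_i(w),\qquad\Psi_i(w):=\int\frac{Q(v)\,d\mu(v)}{1-w_iv}.$$

By (2), $\Psi_i(w^\circ)=0$. The $w$ block of the Jacobian is thus $-\alpha_K\operatorname{diag}(1/A(w_i))\,H$, where $H_{ij}=-d_i\,\partial\Psi_i/\partial w_j$. Differentiating and applying $(*)$ gives
$$H_{ij}=\frac{d_id_j}{1-w_iw_j}-\mathbf 1_{i=j}\,d_i\int\frac{vQ(v)}{(1-w_iv)^2}\,d\mu(v).$$
This matrix is symmetric. If it is positive definite, the block has negative eigenvalues and the theorem follows.

Replace $\mu$ by $\mu^t=(1-t)\nu+t\mu$ for $t\in[0,1]$. This preserves $w^\circ$, $\nu$ and $d$, and multiplies the second term of $H$ by $t$. At $t=0$ we get the Gram matrix of the independent functions $d_i/(1-w_iz)$, which is positive definite. By continuity, it suffices to show that $H(t)$ is nonsingular for $t\in(0,1]$.

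Suppose $H(t)u=0$ with $u\ne0$. Let $f$ be the derivative of $B=Q/A$ with respect to $w$ in the direction $u$. We have $\Psi_i=\int BA_i\,d\mu^t$, where the polynomials $A_i=A/(1-w_iv)$ form a basis of $\mathcal P_L$. Their derivatives in $w$ also lie in $\mathcal P_L$. So (2) gives $\int fp\,d\mu^t=0$ for all $p\in\mathcal P_L$. Explicitly,
$$f(v)=\frac{v^2-1}{A(v)^2}\sum_ju_j\prod_{i\ne j}(v-w_i)(1-w_iv).$$

The sum is a nonzero polynomial, as one sees by evaluating it at the $w_j$. Its degree is at most $2L-2$, and its nonzero roots are invariant under $v\mapsto1/v$. So $f$ has at most $L-1$ zeros in $(0,1)$. Since $\mu^t$ is rich, this contradicts Lemma 2. ∎

### A.6 Comparison with Earlier Approximation Results

For a minimal network of width $K+1$, the equations of Lemma 1 coincide with the stationarity equations of pseudolinear regression in adaptive filtering (Feintuch, 1976). Describing stationary points through Blaschke factors is standard in that subject (Regalia, 1995). The use of Rouché's theorem to show that a Blaschke product is extremal is classical in the theory of $n$-widths; see Fisher and Micchelli (1980).

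After the substitution $z\mapsto1/z$, the function $G^\circ$ is a rational interpolant of a Markov function. Half of its nodes lie at infinity and half at the reflections of its own poles. The exact gradient places all the nodes at the reflected poles, a case studied by Baratchart, Stahl and Wielonsky (2001).

For prescribed nodes, Beckermann, Bisch and Luce (2021, Theorem 2.1) bound the interpolation error and show that the arcsine law is nearly the worst measure. Lemma 3 is a variant of their estimate. Their bound does not by itself give a rate here, because our nodes depend on $\mu$. The averaging in (A.8) removes this dependence with constants uniform in $K$ and $\beta$.

The measure $\eta$ solves an equilibrium problem with a mixed Green and logarithmic kernel. Such problems, and the associated three-sheeted surfaces, also arise for Padé–Chebyshev approximants; see Gonchar, Rakhmanov and Suetin (2011). To our knowledge, the worst-solution theorem for TBPTT, the rate (3) and the resulting cube-root law are new.
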